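# A sharp Markus–Yamabe theorem for distributed stochastic gradient descent ascent

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Gradient descent ascent is often analyzed by checking that its linearizations are stable. For general vector fields this test does not imply global convergence, since the Markus–Yamabe and Kalman conjectures are false. In this paper, we determine how much nonconvexity the test tolerates. Let the cost be $L$-smooth, let its linearizations have stability margin $\theta$, and let convexity-concavity fail by a curvature of at most $\rho$. We prove global exponential convergence, at a dimension-free rate of order $\theta^3/L^2$, when $\rho\lesssim\theta^3/L^2$. With bilinear coupling, the threshold and the rate improve to $\theta^2/L$. Both results are optimal up to universal constants, as we construct costs with periodic orbits a constant factor above each threshold. It follows that distributed stochastic gradient descent ascent with gradient tracking converges linearly to an error ball, without convexity or concavity in either variable.**

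*Index Terms*— **Stochastic min-max optimization, saddle point problems, Markus–Yamabe conjecture, distributed algorithms**

## I. Introduction and Related Work

Constrained optimization, policy evaluation, and adversarial learning all lead to problems of the form $\min_x\max_yF(x,y)$. The basic method [3] descends in $x$ and ascends in $y$. With $z=(x,y)\in\mathbb R^p$, its continuous-time form is

$$\dot z=-M(z),\qquad M:=(\nabla_xF,\,-\nabla_yF). \tag{1}$$

Global linear convergence is usually derived from strong convexity combined with rank conditions [4]–[6]. Over networks, Qureshi and Khan [1] propose **GT-SGDA** and analyze it for costs that are convex in $x$, strongly concave in $y$, and bilinearly coupled. They regard this structure as the least that one must assume. For quadratic costs, however, convergence is a question about eigenvalues, which they use in [2], and far less curvature suffices [14]. We ask whether this linear test, applied at every point, also decides the nonlinear problem.

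For general vector fields, this is the question of Markus and Yamabe [7] and Kalman [8], and the answer is negative [9], [10]. Classical positive results require the symmetric part of the Jacobian to be definite, or impose a sign on sums of pairs of its eigenvalues [11].

The closest results concern flows that do not expand distances. Holding and Lestas [12] show that, for convex-concave $F$, a stable linearization at the saddle point gives global asymptotic convergence, without a rate. Centorrino et al. [13] give a linear-exponential bound whose transient grows with the initial distance. Wei [15] obtains a dimension-free rate for linear systems. None of these results allows negative curvature. Interaction dominance [16] does allow it, but those convergence guarantees are for a proximal method.

Our main contributions are: (i) we prove a global, exponential, dimension-free Markus–Yamabe theorem for all Lipschitz fields that are close to monotone; (ii) we show that its thresholds and rates are optimal for min-max problems, with *different exponents* for bilinear and general coupling; (iii) we deduce linear convergence of **GT-SGDA** to an explicit error ball on this entire class.

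Section II formulates the problem and Section III gives examples. Section IV recalls the algorithm. Section V states the results and proves convergence, Section VI constructs the worst cases, and Section VII concludes.

**Basic notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $v^*$ for the conjugate transpose of a complex vector, and $\operatorname{sym}A=(A+A^\top)/2$. The letters $c,C$ denote positive universal constants that may change from line to line. A field $M$ is *monotone* if $\langle M(z)-M(u),z-u\rangle\ge0$ for all $z,u$.

## II. Problem Formulation

Each of $n$ nodes holds a differentiable cost $f_i$, with field $M_i=(\nabla_xf_i,-\nabla_yf_i)$. The network seeks a stationary point of

$$\mathbf P:\quad\min_x\max_y\;F(x,y):=\frac1n\sum_{i=1}^nf_i(x,y).$$

When $F$ is convex-concave, stationary points are saddle points. We call $F$ *bilinearly coupled* if $F=G(x)+\langle y,Px\rangle-H(y)$.

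**Assumption 1.** *The weight matrix $W=\{w_{ir}\}$ is doubly stochastic, and $\lambda:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.*

**Assumption 2.** *Each $M_i$ is $L$-Lipschitz. There are $\theta>0$ and $\rho\ge0$ such that, for almost every $z$, the Jacobian $A=DM(z)$ satisfies*

$$\operatorname{sym}A\succeq-\rho I,\qquad\|(A+\mathrm i\omega I)v\|\ge\theta\|v\|\quad\forall\,\omega\in\mathbb R,\ v\in\mathbb C^p. \tag{2}$$

**Assumption 3.** *At iteration $k$, node $i$ observes $\widehat M_i^k$. Given the past, these vectors are independent across nodes, with means $M_i(z_i^k)$ and mean squared errors at most $\sigma^2$.*

Assumption 1 holds on strongly connected balanced digraphs with positive self-weights. The first part of (2) says that $F+\frac\rho2(\|x\|^2-\|y\|^2)$ is convex-concave. When the second part holds, we say that $A$ has *margin* $\theta$. Clearly $\theta\le L$, and a perturbation of norm $\epsilon$ lowers the margin by at most $\epsilon$. If $\rho<\theta$, then $-A$ is Hurwitz.

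For $\rho=0$, the best margin is comparable to the inverse of the time that $\|e^{-tA}\|$ takes to halve [15]. It can also be bounded using eigenvalues alone. If their real parts are at least $a>0$, write $R=(A+\mathrm i\omega I)^{-1}$ in Schur form. Its diagonal entries have modulus at most $1/a$, and $R+R^*\succeq0$ bounds the other entries by $2/a$. Hence $A$ has margin $a/(2p)$.

## III. Motivation

A compact set of matrices with no eigenvalues on the imaginary axis has a common positive margin. Moreover, if $\operatorname{sym}A\succeq0$, an eigenvector for an imaginary eigenvalue lies in the kernel of $\operatorname{sym}A$. These two facts make (2) easy to check.

### A. Strongly concave-convex costs

Let $F$ be $L$-smooth, convex in $x$, and $\mu$-strongly concave in $y$, with $\|\nabla^2_{yx}F\,v\|\ge\sigma_m\|v\|$ for some $\sigma_m>0$. An eigenvector as above has zero $y$-part, and the rank condition then forces its $x$-part to vanish. Thus (2) holds. This covers the setting of [1], [2] with a full-column-rank average coupling, and it allows nonlinear coupling.

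### B. Partial curvature

Let $F=G(x)+\langle y,Px\rangle$, where $P$ is diagonal with distinct positive entries. Suppose that $G$ is smooth and convex with $\partial^2_{kk}G\ge\mu>0$ for each $k$. The skew part of $A$ has eigenvectors $(e_k,\pm\mathrm ie_k)$, and none of them is annihilated by $\operatorname{sym}A$. Thus (2) holds, although $\nabla^2G$ may have rank one and there is no curvature in $y$.

### C. Nonconvex games

Adversarial training is commonly studied through Jacobian spectra [17]. Perturbing either example by a function with a small Hessian can destroy convexity and concavity while preserving (2). Our results say how much negative curvature is allowed before such a spectral analysis stops being globally valid.

## IV. Algorithm Development

Gradient tracking [22] replaces each local gradient by a running estimate of the network average. Algorithm 1 is the method of [1] in field notation. We omit the consensus on coupling matrices, which we do not need, and initialize the tracker with the first sample. Unequal descent and ascent step-sizes correspond to rescaling $y$.

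**Algorithm 1** (**GT-SGDA** at node $i$). Choose $z_i^0$ and $\alpha>0$, and set $q_i^0=\widehat M_i^0$. For $k\ge0$,

$$z_i^{k+1}=\sum_rw_{ir}(z_r^k-\alpha q_r^k),\qquad q_i^{k+1}=\sum_rw_{ir}\big(q_r^k+\widehat M_r^{k+1}-\widehat M_r^k\big).$$

Bars denote network averages. Double stochasticity gives $\bar q^k=\frac1n\sum_i\widehat M_i^k$, so $\bar z^k$ is a perturbed Euler discretization of (1).

## V. Main Results and Convergence Analysis

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let $M:\mathbb R^p\to\mathbb R^p$ be any $L$-Lipschitz field that satisfies (2) almost everywhere. Set*

$$\gamma=c_0\frac{\theta^3}{L^2}\ \text{ in general},\qquad\gamma=c_0\frac{\theta^2}{L}\ \text{ if $M$ is the field of a bilinearly coupled cost}.$$

*If $\rho\le\gamma$, then $M$ has a unique zero $z^\star$, and every solution of $\dot z=-M(z)$ satisfies*

$$\|z(t)-z^\star\|\le3e^{-\gamma t}\|z(0)-z^\star\|,\qquad t\ge0.$$

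**Theorem 2.** *Whenever $L/\theta$ exceeds a universal constant, there are costs with $L$-Lipschitz gradients, of each of the following kinds, for which (1) has a nonconstant periodic orbit:*

*(a) a $C^\infty$ bilinearly coupled cost satisfying (2) everywhere, with $\rho\le C\theta^2/L$;*

*(b) a cost satisfying (2) almost everywhere, with $\rho\le C\theta^3/L^2$.*

*In both cases, adding $\frac\rho2(\|x\|^2-\|y\|^2)$ gives a convex-concave cost with margin $\theta/2$ for which some trajectory needs time at least $1/(5\rho)$ to reduce its error fourfold.*

Thus both thresholds in Theorem 1 are optimal, and both rates are optimal already for $\rho=0$.

**Theorem 3.** *Let Assumptions 1–3 hold with $\rho\le\gamma$, and let $\alpha\le c\min\{\gamma/L^2,(1-\lambda)^2/L\}$. Then Algorithm 1 satisfies*

$$\frac1n\sum_i\mathbb E\|z_i^k-z^\star\|^2\le C\left(e^{-\alpha\gamma k/2}R^2+\frac{\alpha\sigma^2}{n\gamma}+\frac{\alpha^2L^2\sigma^2}{\gamma^2(1-\lambda)^4}\right),$$

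*where $R^2=\frac1n\sum_i\mathbb E\big[\|z_i^0-z^\star\|^2+\alpha^2(1-\lambda)^{-2}\|q_i^0-\bar q^0\|^2\big]$.*

To prove Theorem 1, we show that a slowly decaying trajectory forces a single Jacobian to have a small margin. That Jacobian is found near the convex hull of the trajectory. The qualitative role of this hull appears in [12], [23]. We also use the averaging identity for enlargements of monotone operators [18], and Minty's theorem [19] that a continuous strongly monotone map of $\mathbb R^p$ is bijective.

**Lemma 1.** *Let $M$ be monotone and $1$-Lipschitz, let $Z$ be a null set, and let $\delta>0$. Suppose that the affine maps $a,b:[-\frac12,\frac12]^2\to\mathbb R^p$ satisfy*

$$|\langle a(s),b(s)\rangle|\le\delta,\qquad\langle M(u)-b(s),a(s)-u\rangle\le\delta\quad\forall s,u. \tag{3}$$

*Write $a_j,b_j$ for their partial derivatives. Then the Jacobian $A$ of $M$ at some point outside $Z$ satisfies*

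$$\|Aa_j-b_j\|^2+\langle Aa_j,a_j\rangle\le C\delta,\qquad j=1,2.$$

*Proof.* Enlarge $Z$ to contain the points where $M$ is not differentiable. A second difference of $\langle a,b\rangle$ gives $|\langle a_j,b_j\rangle|\le8\delta$.

For $s\in Q:=[-\frac14,\frac14]^2$ and $h\in\mathbb R^p$, define the Lipschitz map $u(s)$ by $u+M(u)=a(s)+b(s)+h$. Put $\xi=u-a=b+h-M(u)$. The set $(I+M)(Z)$ is null. By Fubini's theorem, there are therefore arbitrarily small $h$ such that $u(s)\notin Z$ for almost every $s$.

Apply (3) at $s\pm e_j/4$ with the test point $u(s)$. Since $\xi$ is bounded uniformly for $\|h\|\le1$, a small enough $h$ gives

$$\|\xi\|^2\pm\tfrac14\langle\xi,b_j-a_j\rangle-\tfrac1{16}\langle a_j,b_j\rangle\le2\delta.$$

Hence $|\langle\xi,b_j-a_j\rangle|\le10\delta$ on $Q$.

Let $\xi_j=\partial_j\xi$ and $A=DM(u(s))$. For almost every $s$, the chain rule gives $A(a_j+\xi_j)=b_j-\xi_j$, so

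$$\langle A(a_j+\xi_j),a_j+\xi_j\rangle+\|\xi_j\|^2=\langle a_j,b_j\rangle+\partial_j\langle\xi,b_j-a_j\rangle.$$

The right side has average at most $48\delta$ over $Q$, and both terms on the left are nonnegative. Thus, at some $s$ with $u(s)\notin Z$, these terms sum to at most $96\delta$ over $j=1,2$. The claim follows from $Aa_j-b_j=-(I+A)\xi_j$ and $0\preceq\operatorname{sym}A\preceq I$. □

**Lemma 2.** *If $A=J+S$ has margin $\theta$, with $J$ skew-symmetric and $S\succeq0$ symmetric, then for all $v,\omega$,*

$$\theta^2\|v\|^2\le4\|(J+\mathrm i\omega)v\|^2+2\theta\,v^*Sv.$$

*Proof.* Solve $(A+\mathrm i\omega)u=\theta(v-u)$ and let $d=\|v-u\|$. The margin gives $\|u\|\le d$, so $\|v\|\le2d$. Since $J+\mathrm i\omega$ is skew-Hermitian,

$$\theta d^2=\operatorname{Re}(v-u)^*(J+\mathrm i\omega)v+\operatorname{Re}(v-u)^*Su\le d\|(J+\mathrm i\omega)v\|+\tfrac14v^*Sv.$$

Young's inequality finishes the proof. □

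**Proof of Theorem 1.**

*Step 1: the zero.* For $c_0<1/3$, the map $M+\frac\theta3I$ is strongly monotone, hence a bi-Lipschitz bijection. The singular values of its Jacobian are at least $2\theta/3$ almost everywhere, so its inverse is $\frac3{2\theta}$-Lipschitz. The zeros of $M$ are the fixed points of the contraction $z\mapsto(M+\frac\theta3I)^{-1}(\frac\theta3z)$, so there is exactly one. Translate it to $0$.

*Step 2: a window with little dissipation.* Assume for now that $\rho=0$, and rescale time so that $L=1$. We seek a time within which every trajectory shrinks fourfold. By rescaling space, take $\|z(0)\|=1$. Let $1\le T\le D$ and suppose that $\|z(3D)\|>1/4$. Define

$$E_0(t)=\langle M(z(t)),z(t)\rangle,\qquad E(t,t')=\langle M(z(t))-M(z(t')),z(t)-z(t')\rangle.$$

Both are nonnegative. Differentiating $\|z(t)\|^2$ and $\|z(t+h)-z(t)\|^2$ shows that $\|z(t)\|$ is nonincreasing, that $\int_0^\infty E_0\le\frac12$, and that $\int_0^\infty E(t,t+h)\,dt\le2$ for every $h\ge0$.

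Let $\chi(t)=T^{-1}(1-|t-t_0|/T)_+$. Averaging over $t_0\in[D,2D]$ gives a $t_0$ with

$$\int\chi E_0+\frac12\iint\chi(t)\chi(t')E(t,t')\le\delta:=\frac2D. \tag{4}$$

*Step 3: frequency analysis.* Let $v(\omega),m(\omega),r(\omega)$ be the Fourier transforms, with kernel $e^{-\mathrm i\omega t}$, of $\chi z$, $\chi M(z)$, and $\chi'z$. The differential equation gives $m+\mathrm i\omega v=r$.

Fix $\omega$. For $s\in[-\frac12,\frac12]^2$, place on the trajectory the measure

$$\tfrac12\chi(t)(1+s_1\cos\omega t-s_2\sin\omega t)\,dt,$$

which lies between $0$ and $\chi\,dt$. Complete it to a probability measure by an atom at $z=0$. Let $a(s)$ and $b(s)$ be the means of $z$ and $M(z)$ under this measure. They are affine in $s$, with $a_1+\mathrm ia_2=v/2$ and $b_1+\mathrm ib_2=m/2$.

With $z'$ an independent copy of $z$, (4) gives

$$\Delta:=\mathbb E\langle M(z),z\rangle-\langle a,b\rangle=\tfrac12\mathbb E\langle M(z)-M(z'),z-z'\rangle\in[0,\delta].$$

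It also gives $\mathbb E\langle M(z),z\rangle\in[0,\delta]$. For every $u$,

$$\langle M(u)-b,a-u\rangle=\Delta-\mathbb E\langle M(z)-M(u),z-u\rangle\le\delta.$$

So (3) holds. Lemma 1 provides a Jacobian $A$ satisfying (2), with $\|Av-m\|^2+v^*(\operatorname{sym}A)v\le C\delta$. Its margin yields

$$\theta^2\|v\|^2\le2\|r\|^2+C\delta. \tag{5}$$

In the bilinear case, $M(z)=Jz+g(z)$, where $J$ is a constant skew-symmetric matrix and $g$ is the $1$-Lipschitz gradient of a convex function, with $g(0)=0$. Cocoercivity gives $\|g(z(t))\|^2\le E_0(t)$. If $\hat g$ is the transform of $\chi g(z)$, then $(J+\mathrm i\omega)v=r-\hat g$. Lemma 2 yields

$$\theta^2\|v\|^2\le8\|r\|^2+8\|\hat g\|^2+C\theta\delta. \tag{6}$$

Plancherel's identity gives

$$\mathcal I:=\int\|v\|^2\ge\frac cT,\qquad\int\|m\|^2\le\mathcal I,\qquad\int\|r\|^2\le\frac C{T^3},\qquad\int\|\hat g\|^2\le\frac{C\delta}T.$$

Since $|\omega|\|v\|\le\|m\|+\|r\|$, at least half of $\mathcal I$ comes from $|\omega|\le4$ once $T\ge C$. Integrating (5) and (6) over this interval gives, respectively,

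$$\theta^2/T\le C(T^{-3}+\delta),\qquad\theta^2/T\le C(T^{-3}+\delta/T+\theta\delta).$$

Take $T$ to be a large constant multiple of $1/\theta$. Then $\delta\ge c\theta^3$ in general, and $\delta\ge c\theta^2$ in the bilinear case. This contradicts $\delta=2/D$ when $D$ is a large enough multiple of $\theta^{-3}$ or $\theta^{-2}$. In the original units, every trajectory thus shrinks fourfold within time $\tau=CL^2/\theta^3$ or $\tau=CL/\theta^2$, respectively.

*Step 4: negative curvature.* The field $M+\rho I$ is monotone and $2L$-Lipschitz, has margin $\theta/2$, and is bilinearly coupled if $M$ is. Let $\tau$ be the time given by Step 3 for these parameters, and choose $c_0$ so that $\gamma\tau\le1/5$.

Let $\tilde z$ be the trajectory of $M+\rho I$ from $z(0)$. Monotonicity gives $\|z(t)\|\le e^{\rho t}\|z(0)\|$ and $\|z(t)-\tilde z(t)\|\le\rho\int_0^t\|z\|$. Therefore

$$\|z(\tau)\|\le\big(\tfrac14+e^{\rho\tau}-1\big)\|z(0)\|\le\tfrac12\|z(0)\|. \tag{7}$$

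Iterating, $\|z(t)\|\le e^{1/5}2^{-\lfloor t/\tau\rfloor}\|z(0)\|\le3e^{-\gamma t}\|z(0)\|$. □

**Proof of Theorem 3.** Let $e_k,d_k,t_k$ be the root mean squares, over nodes and randomness, of $\bar z^k-z^\star$, $z_i^k-\bar z^k$, and $q_i^k-\bar q^k$. Put $g=1-\lambda$. The root mean square of $z_i^{k+1}-z_i^k$ is at most $d_{k+1}+d_k+\alpha(Le_k+Ld_k+\sigma)$. Hence

$$d_{k+1}\le\lambda d_k+\alpha t_k,\qquad t_{k+1}\le(\lambda+\alpha L)t_k+3Ld_k+\alpha L^2e_k+3\sigma.$$

For $\alpha L\le g^2/24$, the quantity $h_k=d_k+4\alpha t_k/g$ therefore satisfies

$$h_{k+1}\le(1-g/2)h_k+\frac{4\alpha}g(\alpha L^2e_k+3\sigma). \tag{8}$$

Let $K=\lceil3/(\alpha\gamma)\rceil$. Let $\Delta_j$ be the root mean square distance between $\bar z^{k+j}$ and the solution of (1) started at $\bar z^k$ and run for time $\alpha j$. The map $I-\alpha M$ has Lipschitz constant at most $(1+2\alpha\rho+\alpha^2L^2)^{1/2}\le1+2\alpha\gamma$. Theorem 1 bounds the local Euler error by $\frac32\alpha^2L^2\|\bar z^k-z^\star\|$. As the noise is conditionally centered,

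$$\Delta_{j+1}^2\le\big((1+2\alpha\gamma)\Delta_j+\alpha Ld_{k+j}+\tfrac32\alpha^2L^2e_k\big)^2+\alpha^2\sigma^2/n.$$

Iterating this and using Theorem 1 again, we get for $j\le K$

$$e_{k+j}\le\Big(3e^{-\gamma\alpha j}+\frac{C\alpha L^2}\gamma\Big)e_k+C\alpha L\sum_{l<j}h_{k+l}+C\sigma\sqrt{\frac\alpha{n\gamma}}. \tag{9}$$

Set $\phi_k=e^{-\alpha\gamma k/4}R+\sigma\sqrt{\alpha/(n\gamma)}+\alpha L\sigma/(\gamma g^2)$. We prove by induction that $e_k\le\Lambda\phi_k$ for a universal $\Lambda\ge1$. If this holds for all indices below $m$, then (8) gives, for $l\le m$,

$$h_l\le C(1-g/2)^lR+C\Lambda\frac{\alpha^2L^2}{g^2}\phi_l+\frac{C\alpha\sigma}{g^2}. \tag{10}$$

Apply (9) with $j=\min\{m,K\}$ and $k=m-j$, noting that $\phi_k\le e\phi_m$. The term $3e^{-\gamma\alpha j}e_k$ is at most $C\phi_m$ if $k=0$, and at most $3e^{-2}\Lambda\phi_m$ otherwise. With (10),

$$e_m\le\Big[C+\Lambda\Big(\frac12+\frac{C\alpha L^2}\gamma+C\,\frac{\alpha L^2}\gamma\cdot\frac{\alpha L}{g^2}\Big)\Big]\phi_m.$$

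A small step-size constant and a large $\Lambda$ close the induction. Finally, (10) gives $d_k\le C\phi_k$, and the quantity to be bounded is $e_k^2+d_k^2$. □

## VI. Worst-Case Examples

We now prove Theorem 2. For each large integer $N$, we build examples with $\theta\ge c$, $L\le CN$, and $z^\star=0$, and with $\rho\le C/N$ in case (a) and $\rho\le C/N^2$ in case (b). Scaling the cost then gives every large ratio $L/\theta$. The last assertion of the theorem follows from (7): a fourfold reduction of all regularized trajectories within time $1/(5\rho)$ would exclude the periodic orbit.

### A. Bilinear coupling

We use a wave equation whose damping acts on every pure frequency but hardly affects a narrow pulse. Let $\mathcal T_k=\operatorname{span}\{\cos ks,\sin ks\}$ and $\mathcal T=\bigoplus_{k=N}^{3N}\mathcal T_k$, with inner product $\operatorname{avg}(uv)$ over the circle. The operator $P=d/ds$ is skew-symmetric, and $e^{tP}$ is translation by $t$.

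**Lemma 3.** *For $N>864$, there is a translation-invariant convex $G\in C^\infty(\mathcal T)$ with $\nabla G(0)=0$ such that:*

*(i) everywhere, $\nabla^2G\preceq I$ and $\langle\nabla^2G\,e,e\rangle\ge\frac12\|e\|^2$ for all $k$ and $e\in\mathcal T_k$;*

*(ii) $\nabla G(u_\star)=\frac{864}Nu_\star$ for some $u_\star\ne0$.*

*Proof.* Let $\Phi_0(u)=\operatorname{avg}\log\cosh u$. On the bounded convex set $\{\Phi_0<\frac1{12}\}$, define the barrier $\Phi=-\frac14\log(1-12\Phi_0)$, and put

$$G(x)=\min_u\big\{\Phi(u)+\tfrac12\|x-u\|^2\big\}.$$

Let $u$ be the minimizer, which depends smoothly on $x$, and let $B=\nabla^2\Phi_0(u)$. Then $0\preceq B\preceq I$ and $\nabla^2\Phi(u)\succeq3B$. A unit vector $e\in\mathcal T_k$ satisfies $e^2\le2$ pointwise. Since $\tanh^2\le2\log\cosh$, we get $\langle Be,e\rangle\ge1-4\Phi_0(u)\ge\frac23$. Now (i) follows from

$$\nabla^2G=I-(I+\nabla^2\Phi(u))^{-1}\succeq I-(I+3B)^{-1}\succeq\tfrac34B.$$

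For (ii), take the modulated Fejér kernel

$$u_0=\tfrac1{24}\cos(2Ns)\sum_{|k|<N}(1-|k|/N)e^{\mathrm iks}.$$

It has $\Phi_0(u_0)\le\operatorname{avg}|u_0|\le\frac1{24}$ and $\|u_0\|^2\ge N/1728$. Thus $G(u_0)\le\frac14\log2<\frac{432}N\|u_0\|^2$. The function $G-\frac{432}N\|\cdot\|^2$ vanishes at $0$, and it is coercive because $\Phi$ has a bounded domain. Take $u_\star$ to be a minimizer. □

**Proof of Theorem 2(a).** The cost $G(x)+\langle y,Px\rangle-G(y)$ has Jacobians $J+S$ with $J$ constant and skew-symmetric, and $0\preceq S\preceq I$. The eigenvalues of $J$ are $\pm\mathrm ik$, and their eigenspaces lie in the complexification of $\mathcal T_k\times\mathcal T_k$.

Suppose that $\|v\|=1$ and $\|(J+S+\mathrm i\omega)v\|=\eta\le1$. Then $\|Sv\|^2\le v^*Sv\le\eta$. Distinct eigenvalues of $J$ are at least $1$ apart, so $v$ is within $2(\eta+\sqrt\eta)$ of one eigenspace. Lemma 3(i) gives $\eta\ge v^*Sv\ge\frac12-C\sqrt\eta$, so $\eta\ge c$.

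Now subtract $\frac\rho2(\|x\|^2-\|y\|^2)$ with $\rho=864/N$. The margin remains at least $c/2$ for large $N$. The flow is

$$\dot x=Py-\nabla G(x)+\rho x,\qquad\dot y=Px-\nabla G(y)+\rho y,$$

and it has the periodic solution $x(t)=y(t)=e^{tP}u_\star$. □

### B. Fine oscillations of the Hessian

For case (b), we weaken the damping by another factor of $N$. We then restore the margin through fine oscillations of the Hessian that leave the orbit unchanged.

A *splitting tree* is a finite binary tree of symmetric matrices in which the children of a matrix $B$ are $B\pm\nu\nu^\top$, with $\nu$ depending on the node. The next lemma is standard in convex integration [20], [21]. We include a proof for completeness.

**Lemma 4.** *Given a splitting tree with root $B$, a bounded open set $\Omega$, and $\epsilon>0$, there is a function $\varphi$ with Lipschitz gradient such that $\varphi$ and $\nabla\varphi$ vanish outside $\Omega$, and $B+\nabla^2\varphi$ is within $\epsilon$ of a leaf almost everywhere in $\Omega$.*

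*Proof.* Consider one split. Up to a null set, $\Omega$ is a disjoint union of open cubes. Suppose that, on a cube, the Hessian of the function built so far is close to $t\nu\nu^\top$ with $|t|\le1$. Initially $t=0$.

Choose a periodic $h\in C^{1,1}$ with piecewise constant $h''$ and $t+h''\in\{-1,1\}$. Add $\psi(z)k^{-2}h(k\langle\nu,z\rangle)$, where the smooth cutoff $0\le\psi\le1$ is supported in the cube and equals $1$ on a subcube of half its volume. Up to the previous error and $O(1/k)$, the Hessian is now $(t+\psi h'')\nu\nu^\top$.

The coefficient is $\pm1$ on the subcube and lies in $[-1,1]$ elsewhere. Cover the remainder, up to a null set, by cubes on which it is nearly constant, and repeat with summable errors. The unfinished volume halves at each stage. The partial sums have uniformly bounded Hessians and stabilize near almost every point, so they converge in $C^1$.

We obtain two disjoint open sets, of full total measure, on which the Hessian is almost everywhere close to $\nu\nu^\top$ and $-\nu\nu^\top$, respectively. Apply induction on the depth in each of them. □

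The main step is a tree in which *every* leaf will produce a resonance. Given signs $b_3,\dots,b_K\in\{\pm1\}$ and $\xi\in\mathbb R^K$, write

$$V=(\xi_1,0,\xi_3,\dots,\xi_K),\qquad U=(0,\xi_2,b_3\xi_3,\dots,b_K\xi_K).$$

**Lemma 5.** *For each $\epsilon\in(0,\frac12)$, there are $K$, signs $b_l$, and a splitting tree rooted at $0\in\mathbb R^{K\times K}$ such that every leaf $\Sigma$ has $\|\Sigma\|\le1$ and admits a $\xi$ with*

$$\xi_1,\xi_2\ge0,\qquad\xi_1+\xi_2=1,\qquad\|\xi\|\le5,\qquad\|V-\Sigma V\|+\|U+\Sigma U\|\le2\epsilon.$$

*Proof.* Along each branch, the splitting vectors will be orthonormal, so $\|\Sigma\|\le1$. Together with an *active plane* orthogonal to them, they span the coordinates used so far. Initially this plane is spanned by the first two coordinates.

We extend each $(\xi_1,\xi_2)$ linearly to the used coordinates so that $\langle\nu,V\rangle=0$ for splits with sign $-$, and $\langle\nu,U\rangle=0$ for splits with sign $+$. Unused coordinates are zero. Then $V-\Sigma V$ and $U+\Sigma U$ are the projections $v,u$ of $V,U$ onto the active plane. We call $(v,u)$ the *residual*. We call $\xi$ *admissible* if $\xi_1,\xi_2\ge0$ and $\xi_1+\xi_2=1$.

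*Moves.* A move consists of a unit vector $m$ in the active plane, a sign $b$, and a number $\kappa>0$. Take an unused coordinate $l$ with $b_l=b$, set $s=(1+\kappa)^{-1/2}$, and split along $\nu=s(\sqrt\kappa\,m+e_l)$. In the active plane, replace $m$ by $s(m-\sqrt\kappa\,e_l)$ and identify the two vectors. Only the $m$-components of the residual change:

$$\begin{aligned}\text{sign }-:&\quad\xi_l=-\sqrt\kappa\,v_m,&&(v_m,u_m)\mapsto\big(v_m/s,\ s(u_m+b\kappa v_m)\big),\\\text{sign }+:&\quad\xi_l=-b\sqrt\kappa\,u_m,&&(v_m,u_m)\mapsto\big(s(v_m+b\kappa u_m),\ u_m/s\big).\end{aligned} \tag{11}$$

Call a node *tuned* if it has admissible vectors $\xi',\xi''$ with residuals $(R_1e,0)$ and $(0,R_2f)$, where $e,f$ are orthonormal. The root is tuned, with $R_1=R_2=1$. We proceed in rounds from one tuned node to the next, and stop as soon as $\min\{R_1,R_2\}<\epsilon$.

Within a round, a detuning $d>0$ appears. We set $d=0$ at tuned nodes and show that $\Psi=R_1^2+R_2^2+d$ never increases, so that $\Psi\le2$. Fix $\eta>0$ small in terms of $\epsilon$. In this proof, the constants in $O(\cdot)$ depend only on $\epsilon$.

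*First move of a round.* Use $m=(e+f)/\sqrt2$, $b=-1$, and $\kappa=\eta$. The residual maps in (11) are exchanged by swapping $v$ and $u$, so we may assume that the sign is $-$. With $D=I+(s^{-1}-1)mm^\top$, the two residuals become

$$\big(R_1De,\ -s\eta R_1m/\sqrt2\big),\qquad\big(0,\ R_2D^{-1}f\big).$$

The vectors $De$ and $D^{-1}f$ are orthogonal. Their normalizations are the new $e,f$, and they differ from the old ones by $O(\eta)$.

Replace $\xi'$ by $(1-t)\xi'+t\xi''$, where $t=\eta R_1/(2R_2)+O(\eta^2)\in(0,1)$ is chosen to cancel the $f$-component of $u$. The residuals now have the form

$$\big(R_1'e,\ -(d/R_1')e\big),\qquad(0,R_2'f), \tag{12}$$

where, up to $O(\eta^2)$ and with $r=R_1/R_2$,

$$R_1'^2=R_1^2(1+\eta/2-\eta r),\qquad R_2'^2=R_2^2(1-\eta/2),\qquad d=\eta R_1^2/2.$$

So $\Psi$ decreases by $\eta R_2^2(r^3-r^2+\frac12)+O(\eta^2)$. For $r\ge0$, we have $r^3-r^2+\frac12\ge\frac15(1+r^2)$. Hence, if $\Psi_0$ is the value at the start of the round, the decrease is at least $\eta\Psi_0/6$, and $0<d\le\eta\Psi_0$.

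*Retuning moves.* Drop the primes in (12), and use $m=e$, $b=1$, and $\kappa=d/R_1^2$. Before stopping, $\kappa\le2\eta/\epsilon^2\le\frac12$. The vector $\xi''$ is unaffected, and (11) gives two cases.

- With sign $-$, the node is tuned and $R_1^2$ becomes $R_1^2+d$. The round ends, and this move leaves $\Psi$ unchanged.
- With sign $+$, the form (12) persists. Here $R_1^2$ becomes $(R_1^2-d)(1-\kappa^2)$, $d$ becomes $d(1-\kappa^2)$, and $\kappa$ becomes $\kappa/(1-\kappa)$. So $\Psi$ decreases by at least $d$, and we make another retuning move.

*Termination and bounds.* During retuning $\kappa$ increases, so $R_1$ decays geometrically and each round is finite. Each round multiplies $\Psi$ by at most $1-\eta/6$. Every branch therefore stops, and the tree is finite. Choose $K$ large enough to supply the coordinates of both signs.

At a leaf, $d/R_1^2\le1$, so one of $\xi',\xi''$ has $\|v\|+\|u\|\le2\epsilon$. Call it $\xi$. At each earlier node, its restriction is a convex combination of that node's $\xi',\xi''$. By (11), a first move contributes at most $\eta\Psi_0$ to $\|\xi\|^2$, and a retuning move contributes at most the current $d$. Each round thus contributes at most $12$ times its decrease of $\Psi$. Hence $\|\xi\|^2\le1+24$. □

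### C. General coupling

**Proof of Theorem 2(b).**

*Step 1: a resonator.* Apply Lemma 5 with $\epsilon=1/N$. For $\frac12\le|\mu_1|,|\mu_2|\le1$, define diagonal matrices $D_1,D_2,D_3$ and vectors $X,Y\in\mathbb R^K$ by their entries:

| $l$ | $D_1$ | $D_2$ | $D_3$ | $X_l$ | $Y_l$ |
|---|---|---|---|---|---|
| $1$ | $\mu_1$ | $0$ | $1$ | $\xi_1/\mu_1$ | $\xi_1/\mu_1$ |
| $2$ | $0$ | $\mu_2$ | $1$ | $\xi_2/\mu_2$ | $\xi_2/\mu_2$ |
| $\ge3$ | $1/\sqrt{2+b_l}$ | $b_l/\sqrt{2-b_l}$ | $2/\sqrt3$ | $\sqrt{2+b_l}\,\xi_l$ | $\sqrt{2-b_l}\,\xi_l$ |

Then $D_1X=V$, $D_2Y=U$, $D_3X-D_2V=Y$, and $D_3Y+D_1U=X$. Let $B_\Sigma$ be the symmetric matrix of the quadratic form

$$Q_\Sigma(x,y)=\|D_1x\|^2-\|D_2y\|^2+2\langle y,D_3x\rangle-(D_1x+D_2y)^\top\Sigma(D_1x+D_2y).$$

Since $\|\Sigma\|\le1$, this form is convex-concave and $\|B_\Sigma\|\le C$. At a leaf, the four identities give $B_\Sigma(X,0)=(0,Y)+O(1/N)$ and $B_\Sigma(0,Y)=(X,0)+O(1/N)$.

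Let $\mathcal E$ denote the diagonal matrix equal to $1$ on minimization variables and $-1$ on maximization variables. Then $\zeta=(X,-\mathrm iY)$ satisfies

$$\|\zeta\|\le C,\qquad\|(B_\Sigma+\mathrm i\mathcal E)\zeta\|\le C/N. \tag{13}$$

*Step 2: a smooth cost and its trees.* Let $\{e_j\}$ be the orthonormal trigonometric basis of $\mathcal T$, let $k_j$ be the frequency of $e_j$, and put $f_j=Pe_j/k_j$. For each $j$, introduce minimization and maximization variables $x^j,y^j\in\mathbb R^K$. With $\mu_1^2=\mu_2^2=\frac12$, define

$$F_0=\frac{G(x)-G(y)}N+\langle y,Px\rangle+\frac12\sum_j\big(k_jQ_0(x^j,y^j)+\|x^j\|^2-\|y^j\|^2\big).$$

Fix a point, and let $S_1,S_2$ be the Hessians of $G$ at its $x$- and $y$-components. Define the linear forms $\ell_j=\langle S_1e_j,x\rangle$ and $\ell_j'=\langle S_2f_j,y\rangle$. For each $j$ in turn, split the quadratic form of $\nabla^2F_0$ twice, by adding

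$$\varsigma_1\Big(\frac{\ell_j'}{\sqrt{k_j}}+\frac{\sqrt{k_j}}2x_1^j\Big)^2+\varsigma_2\Big(\frac{\ell_j}{\sqrt{k_j}}+\frac{\sqrt{k_j}}2y_2^j\Big)^2,\qquad\varsigma_1,\varsigma_2\in\{\pm1\}.$$

This creates the coupling $\varsigma_1\ell_j'x_1^j+\varsigma_2\ell_jy_2^j$. In block $j$, it changes the parameters of $Q_0$ to

$$\mu_1=\varsigma_1\sqrt{\tfrac12+\tfrac{\varsigma_1}4},\qquad\mu_2=\varsigma_2\sqrt{\tfrac12-\tfrac{\varsigma_2}4}.$$

We may choose these signs because $Q_0$ depends only on $\mu_1^2,\mu_2^2$. Then split $Q_0$ into the forms $Q_\Sigma$ along the tree of Lemma 5. At each leaf,

$$\varsigma_1X_1\ge0,\qquad\varsigma_2Y_2\ge0,\qquad\varsigma_1X_1+\varsigma_2Y_2\ge1. \tag{14}$$

Every final leaf $B$ has $\|B\|\le CN$. It is also convex-concave. Indeed, $\sum_j\ell_j^2/k_j\le\|S_1x\|^2/N\le\langle S_1x,x\rangle/N$, the same holds for $\ell_j'$, and each new coupling joins a minimization variable to a maximization variable.

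*Step 3: every leaf has margin $c$.* The Jacobian corresponding to $B$ is $\mathcal EB$. Suppose that $\|(B+\mathrm i\omega\mathcal E)v\|=\eta$ for a unit vector $v=(z,w)$, where $z=(x,y)$ and $w=(w^j)$ collects the added variables. By conjugation, assume that $\omega\ge0$. We show that $\beta:=\sqrt\eta+1/N$ cannot be smaller than a universal constant.

The terms $\|x^j\|^2-\|y^j\|^2$ give $\|w\|^2\le\operatorname{Re}v^*\mathcal EBv\le\eta$. The block $\Gamma$ of $B$ that maps $z$ to the added variables has norm at most $\frac12$. With $J$ as in part A, the $z$-row therefore gives $\|(J+\mathrm i\omega)z\|\le C\beta$. For small $\beta$, there is thus a frequency $k$ with $|\omega-k|\le C\beta$ and

$$z=\sum_{j:\,k_j=k}a_j(e_j,-\mathrm if_j)+O(\beta),\qquad a\in\mathbb C^2,\quad\|a\|\ge\tfrac12.$$

Choose $j$ with $|a_j|\ge\|a\|/\sqrt2$. By Lemma 3(i), the compressions of $S_1,S_2$ to $\mathcal T_k$ are within $\frac12$ of the identity. So both $\ell_j(z)$ and $\mathrm i\ell_j'(z)$ are within $\|a\|/2+C\beta$ of $a_j$. For the vector $\zeta$ of block $j$, (14) gives

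$$2|\zeta^\top\Gamma_jz|=\big|\varsigma_1X_1\,\mathrm i\ell_j'(z)+\varsigma_2Y_2\,\ell_j(z)\big|\ge\tfrac1{10}-C\beta.$$

On the other hand, row $j$ reads

$$\|\Gamma_jz+(kB_\Sigma+\mathcal E+\mathrm i\omega\mathcal E)w^j\|\le\eta.$$

The matrix in parentheses is complex symmetric, and by (13) it maps $\zeta$ to a vector of norm at most $C$. Multiplying the row by $\zeta^\top$ gives $|\zeta^\top\Gamma_jz|\le C\beta$. Hence $\beta\ge c$, and so $\eta\ge c$ for large $N$.

*Step 4: assembly.* Let $\rho_0=864/N^2$. Subtract from $F_0$ the quadratic with Hessian $\rho_0\mathcal E$. By Lemma 3(ii), the resulting flow has the periodic orbit $x=y=e^{tP}u_\star$, $w=0$.

Remove this orbit and the origin from the space. Cover the remainder, up to a null set, by disjoint open cubes of side at most $1$, on each of which $\nabla^2F_0$ is within $\rho_0/2$ of its value at the center. On each cube, add the function of Lemma 4 for the tree at the center, with tolerance $\rho_0/2$.

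These functions vanish outside their cubes and have Hessians bounded by $CN$, so the resulting cost has a $CN$-Lipschitz gradient. That gradient is unchanged on the orbit and at the origin. Almost everywhere, the Hessian is within $2\rho_0$ of a leaf. Hence (2) holds with $\rho=2\rho_0$ and $\theta\ge c-2\rho_0$. □

## VII. Conclusion

Stable linearizations imply global exponential convergence of gradient descent ascent up to negative curvature of order $\theta^3/L^2$, or $\theta^2/L$ under bilinear coupling, and neither order can be improved. The same condition gives linear convergence of **GT-SGDA** to an error ball whose leading term decreases as $1/n$.

Two questions remain open. The dimension of our examples grows with $L/\theta$, so the thresholds may be larger in a fixed dimension. Also, the example in Theorem 2(b) is $L$-smooth but not $C^2$. For $C^2$ costs with nonlinear coupling, our results place the threshold between the two orders.
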